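\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\jet}{\mathsf{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{An Obstruction to Exact Parameter Estimation by Smooth
Output-Feedback Estimators under Finite Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a fundamental limitation is established for learning
from position measurements in fully actuated second-order systems. If
an unknown parameter multiplies an analytic term that is nonlinear in
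the velocity and satisfies a nondegeneracy condition, as $\tanh$
friction in every joint does, then no finite-dimensional estimator with
$C^{\infty}$ dynamics determines the parameter exactly from a generic
maneuver of finite duration. The estimator can have any order,
time-varying gains, and smooth resets at prescribed times. As a
consequence, for a nominal model that is affine in the velocity, and for
independent analytic basis functions that vanish at the origin and grow
at most polynomially in the velocity, such an estimator (allowed to
integrate along the measured path) can converge under finite excitation,
for all parameters in a ball about zero, if and only if the basis
functions are affine in the velocity.
\end{abstract}

\section{Introduction}

Classical adaptive estimators need persistent excitation to recover
unknown parameters \cite{IS}. A machine that performs one informative
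maneuver and then stops does not provide it. Concurrent learning
addresses this situation by storing data, and when the full state is
measured, excitation over a finite interval yields exact convergence
\cite{CJ,PKD}. The same is true under output feedback for linear systems
\cite{Klin} and for systems that can be brought to a state-affine form
\cite{GPEBO}.

The picture changes when the regressor is a nonlinear function of
unmeasured states. Kamalapurkar \cite{K17} developed an output-feedback
concurrent learning method for second-order nonlinear systems, in which
the regressor is evaluated along an estimated trajectory and the stored
data are purged as the estimate improves. The resulting errors are
ultimately bounded, and the bound is not zero even for an exact model.
Ultimate bounds also appear in later designs \cite{OBK,TD}; in
\cite{TD}, exact convergence is obtained when the residual in the stored
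data vanishes. The residual can be removed using a sliding mode
differentiator \cite{Levant,DFP}, which is not smooth, or by
optimization over a recorded trajectory (see, e.g., \cite{YFO}), which
requires the trajectory to be stored. It is natural to ask whether a
better smooth, finite-dimensional design could remove it. Results that
exclude transformation into the adaptive observer form of \cite{BG},
such as \cite{FTNL}, do not answer this question, since they rule out
one design method.

In this paper, the question is answered in the negative. For fully
actuated systems in which the uncertain term is analytic and satisfies
Assumption \ref{ass}, and for every smooth finite-dimensional estimator
with resets at prescribed times, an open and dense set of experiments is
shown to be ambiguous: the parameter can be varied, along with the
input, without changing the final state of either the plant or the
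estimator (Theorem \ref{thm:main}). If the plant then rests at a point
where the uncertain term vanishes, the lost information is never
recovered. For nominal models that are affine in the velocity, and under
the conditions on the basis listed in Theorem \ref{thm:iff}, the result
yields a necessary and sufficient condition for exact convergence under
finite excitation.

The use of Lie algebras to exclude all finite-dimensional recursions
comes from nonlinear filtering \cite{HMS}. For analytic vector fields,
the brackets at one point determine the orbit \cite{Nagano}. For smooth
vector fields they do not \cite{Sussmann}, and the difference matters
here. For example, if $\varphi(t)=\exp(-e^{1/t})$, then
$\dot z=\dot\varphi y$ is smooth and its right-hand side is flat at
$t=0$, yet $z/\varphi$ is the output of a filter whose bandwidth is
unbounded as $t\to0$. Most of the analysis is devoted to showing that
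information cannot be accumulated through such flat terms. The tools
borrowed for this purpose are the conjugation of flows from
\cite{Sussmann}, the asymptotic valuation of \cite{LR}, and Gauss norms
\cite{BGR}.

The paper is organized as follows. Section \ref{sec:problem} describes
the systems and the estimators. Section \ref{sec:brackets} derives the
algebraic consequence of nonlinearity in the velocity. Section
\ref{sec:formal} develops a measure of the information held by an
estimator. Section \ref{sec:analysis} contains the main result, and
Section \ref{sec:iff} characterizes exact convergence. Section
\ref{sec:examples} presents examples and Section \ref{sec:conclusion}
gives concluding remarks.

\section{\label{sec:problem}System and Estimator Class}

Throughout, smooth means $C^{\infty}$ and analytic means real analytic.
The systems under study are
\begin{equation}
\dot p=q,\qquad \dot q=f^{o}(x)+\theta^{T}\sigma(x)+B(p)u,\qquad y=p,
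\label{eq:plant}
\end{equation}
where $x=(p,q)\in\R^{2n}$, the functions $f^{o}$, $\sigma$, and $B$ are
known and smooth, $B(p)\in\R^{n\times n}$ is invertible, and $\theta$ is
an unknown constant matrix. Since $B(y)u$ is available, it can be taken
as the input. The obstruction is already present when all but one scalar
parameter is known. Hence, the analysis is carried out for
\begin{equation}
\dot p=q,\qquad \dot q=u+f(x)+\vartheta g(x),\qquad y=p,\qquad
x(0)=x_{0}=(p_{0},q_{0}),\label{eq:scalar}
\end{equation}
where only $\vartheta\in\R$ is unknown.

\begin{assumption}\label{ass}
The function $f$ is smooth, $g$ is analytic on $\R^{2n}$, and there is a
nonzero subspace $E\subset\R^{n}$ such that
\begin{enumerate}
\item[(a)] $g$ takes values in $E$;
\item[(b)] for each $(p,q)$, the component of $f(p,q+v)$ orthogonal to
$E$ is an affine function of $v\in E$;
\item[(c)] there is no nonzero complex linear form $\ell$ on $E$ for
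which $v\mapsto\ell(g(p_{0},q_{0}+v))$, $v\in E$, has the form
$(c_{0}+c^{T}v)e^{\omega^{T}v}$ with complex, possibly zero, $c_{0}$,
$c$, and $\omega$.
\end{enumerate}
\end{assumption}

If $E=\R^{n}$, then (a) and (b) impose no restriction. If $n=1$, then
(c) holds whenever $g(p_{0},\cdot)$ is not affine and grows at most
polynomially. Indeed, a nonzero real function of the form in (c) has
real $\omega$, and polynomial growth then forces $\omega=0$.

\begin{defn}\label{def:est}
A \emph{smooth estimator} consists of times $0=t_{0}<t_{1}<\cdots$ with
$t_{i}\to\infty$, a finite-dimensional state $z$ with a fixed initial
value, and the dynamics
\begin{equation}
\dot z=F_{i}(t,z,y,u)+H_{i}(t,z,y)\dot y\quad\text{on }[t_{i-1},t_{i}),
\qquad z(t_{i})=R_{i}\bigl(z(t_{i}^{-}),y(t_{i})\bigr),\label{eq:est}
\end{equation}
where $F_{i}$, $H_{i}$, and $R_{i}$ are smooth on open domains. The
estimate at time $t$ is an arbitrary function of $(t,z(t),y(t),u(t))$.
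\end{defn}

Ordinary observers have $H_{i}=0$. The term $H_{i}\dot y$ additionally
permits line integrals along the measured path, and the resets permit
samples to be written into a history stack.

Fix $T>0$ and a final state $x_{T}$. By adding a trivial reset, $T$ can
be assumed to be one of the times $t_{i}$. Let $\mathcal{P}$ be the
affine Banach space of motions $p\in C^{2}([0,T],\R^{n})$ with
$x(0)=x_{0}$ and $x(T)=x_{T}$. An \emph{experiment} is a pair
$(\vartheta,p)\in\R\times\mathcal{P}$, and its input is
$u=\ddot p-f(x)-\vartheta g(x)$. The \emph{domain} of an estimator is
the open set of experiments for which (\ref{eq:est}) has a solution on
$[0,T]$. The design of the estimator can depend on $x_{0}$, $x_{T}$, and
$T$.

\begin{defn}
An experiment is \emph{ambiguous} if it lies on a continuous curve of
experiments, parameterized by $\vartheta$ in an open interval, along
which $z(T)$ is constant.
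\end{defn}

\section{\label{sec:brackets}Brackets for Large Parameter Values}

Until Theorem \ref{thm:main}, Assumption \ref{ass} is in force and a
single mode $(F,H)$ of (\ref{eq:est}) is considered. After a rotation,
$q=(v,q')$, where $v\in\R^{r}$ is the coordinate on $E$. The combined
state $w=(t,z,p,q)\in\R^{D}$ follows the vector field
\[
V=\partial_{t}+(F+Hq)\cdot\partial_{z}+q\cdot\partial_{p}
+(u+f+\vartheta g)\cdot\partial_{q}.
\]
In all brackets, $u$ and $\vartheta$ are frozen parameters. With $f_{E}$
denoting the component of $f$ in $E$, let
\[
Y_{i}=\frac{\partial V}{\partial u_{i}}
=\partial_{q_{i}}+\frac{\partial F}{\partial u_{i}}\cdot\partial_{z},
\qquad S=\frac{\partial V}{\partial\vartheta}=g\cdot\partial_{v},\qquad
X=V-(f_{E}+\vartheta g)\cdot\partial_{v}.
\]
The field $X$ is independent of $\vartheta$ and affine in $v$.

A \emph{bracket} of length $l\geq1$ is a field
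$[Z_{1},[Z_{2},\ldots,Z_{l}]]$. Brackets of $V,Y_{1},\ldots,Y_{n}$ are
called \emph{system brackets}. They are denoted by $V_{I}$, with length
$|I|$, and are polynomials in $\vartheta$. Brackets of
$X,Y_{1},\ldots,Y_{n},\partial_{v_{1}},\ldots,\partial_{v_{r}}$ are
called \emph{free brackets}. They do not involve $\vartheta$. The
coefficients of $V_{I}$ are combinations, with smooth multipliers, of
free brackets of length at most $|I|$, and $S$ is such a combination of
free brackets of length one. The following two lemmas provide a
converse.

\begin{lem}\label{lem:exp}
Freeze $(p,q')$ at its value in $x_{0}$. Let $\mu(v)$ be an analytic row
vector, defined near the initial value of $v$, such that
$\mu(v)\partial_{v}^{\alpha}g(v)$ is affine in $v$ for every multi-index
$\alpha$. Then $\mu=0$.
\end{lem}
\begin{proof}
Suppose $\mu\neq0$ and let $G(v,\eta)=\mu(v)g(\eta)$. By (c), the $r$
components of $g$ are linearly independent, so $G\neq0$. Taylor
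expansion in $h$ shows that $G(v,v+h)$ is affine in $v$, that is,
\begin{equation}
(\partial_{v_{i}}+\partial_{\eta_{i}})
(\partial_{v_{j}}+\partial_{\eta_{j}})G=0,\qquad\forall i,j.
\label{eq:G}
\end{equation}
Write $G=\sum_{k}\mu_{k}(v)g_{k}(\eta)$, where both families are
linearly independent and each $g_{k}$ is a combination of the components
of $g$. Fix $i$, and let $\mathsf{M}$ and $\mathsf{N}$ be the
$\mathbb{C}[\partial_{i}]$-modules generated by the $\mu_{k}$ and the
$g_{k}$, respectively. The quotient $\mathsf{N}'$ of $\mathsf{N}$ by its
torsion is free. The operator
$\partial_{i}\otimes1+1\otimes\partial_{i}$ is injective on
$\mathsf{M}\otimes_{\mathbb{C}}\mathsf{N}'$, since it raises the degree
in the second factor. By (\ref{eq:G}), the image of $G$ in this space is
zero, so each $g_{k}$ is a torsion element. By symmetry, so is each
$\mu_{k}$. These functions thus satisfy a linear differential equation
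with constant coefficients in each variable, and hence, are exponential
polynomials.

Consequently, $G$ is a finite sum of terms
$e^{\omega'^{T}v+\omega^{T}\eta}P(v,\eta)$ with distinct exponents and
nonzero polynomials $P$, and each term satisfies (\ref{eq:G}). This
forces $\omega'=-\omega$ and $P=P_{0}(\eta-v)+\eta^{T}P_{1}(\eta-v)$ for
some polynomials $P_{0}$ and $P_{1}$. Select one term, and a monomial of
maximal degree in $(P_{0},P_{1})$, with exponent $\alpha$ and
coefficient $(c_{0},c)\neq0$. The coefficient of
$v^{\alpha}e^{-\omega^{T}v}$ in $G$ is
$\pm(c_{0}+c^{T}\eta)e^{\omega^{T}\eta}$. It is a complex combination of
the $g_{k}$, which contradicts (c).
\end{proof}

Let $\mathcal{M}$ be the set of finite sums $\sum c_{I}V_{I}$, where the
$c_{I}$ are polynomials in $\vartheta$ with smooth coefficients.

\begin{lem}\label{lem:lead}
There is an analytic function $d$ on $\R^{2n}$, depending only on the
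plant, with $d(x_{0})\neq0$, such that for every free bracket $W$ and
some $N$, the set $\mathcal{M}$ contains an element of the form
\begin{equation}
\vartheta^{N}d^{N}W+(\text{terms of lower degree in }\vartheta).
\label{eq:lead}
\end{equation}
\end{lem}
\begin{proof}
The leading coefficients of elements of $\mathcal{M}$, together with
zero, form a Lie algebra and a module over the smooth functions. Let
$\mathcal{K}$ be obtained from it by allowing division by analytic
functions on $\R^{2n}$ that do not vanish at $x_{0}$. Then $\mathcal{K}$
is also a Lie algebra and a module. It suffices to show that $X$,
$Y_{i}$, and $\partial_{v_{j}}$ belong to $\mathcal{K}$; if $d$ is a
common denominator for these fields, powers of $d$ serve for their
brackets. Clearly $Y_{i}\in\mathcal{K}$.

For $\alpha\in\mathbb{N}_{0}^{r}$, let
$\ad_{Y}^{\alpha}=\ad_{Y_{1}}^{\alpha_{1}}\cdots\ad_{Y_{r}}^{\alpha_{r}}$
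and $X_{\alpha}=\ad_{Y}^{\alpha}X$. Since the coefficients of $Y_{i}$ do
not depend on $q$,
\[
\ad_{Y}^{\alpha}V=X_{\alpha}
+\partial_{v}^{\alpha}(f_{E}+\vartheta g)\cdot\partial_{v},\qquad
X_{\alpha}=X_{\alpha,0}+\sum_{i=1}^{r}v_{i}X_{\alpha,i},
\]
where the $X_{\alpha,i}$ do not depend on $v$. By independence of the
components of $g$, there are multi-indices
$\alpha^{1},\ldots,\alpha^{r}$ such that
$A=[\partial_{v}^{\alpha^{1}}g\ \cdots\ \partial_{v}^{\alpha^{r}}g]$ is
invertible at $x_{0}$. The fields
$\partial_{v}^{\alpha^{j}}g\cdot\partial_{v}$ are leading coefficients,
so each $\partial_{v_{j}}\in\mathcal{K}$. Let
$c_{\alpha}=A^{-1}\partial_{v}^{\alpha}g$. The parameter cancels in
$\ad_{Y}^{\alpha}V-\sum_{j}c_{\alpha j}\ad_{Y}^{\alpha^{j}}V$.
Subtracting multiples of $\partial_{v}$ and taking brackets with
$\partial_{v}$ yields
\begin{equation}
\partial_{v}^{\beta}\Bigl(X_{\alpha}
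-\sum_{j}c_{\alpha j}X_{\alpha^{j}}\Bigr)\in\mathcal{K},\qquad
\forall\alpha,\beta.\label{eq:linsys}
\end{equation}
The expressions in (\ref{eq:linsys}) are linear in the $X_{\alpha,i}$,
with scalar coefficients determined by $g$.

To solve for the $X_{\alpha,i}$, replace each $X_{\alpha}$ by an unknown
scalar affine function $h_{\alpha}(v)$, and equate the expressions to
zero at $x_{0}$. Let $h=(h_{\alpha^{1}},\ldots,h_{\alpha^{r}})$. The
equations with index $\alpha$ state that
$hA^{-1}\partial_{v}^{\alpha}g=h_{\alpha}$ as functions of $v$. For each
$\alpha$, the rows $h$ for which $hA^{-1}\partial_{v}^{\alpha}g$ is
affine form a subspace of a finite-dimensional space. By Lemma
\ref{lem:exp}, these subspaces intersect in zero, and hence, so do
finitely many of them. Thus, for a finite set of indices $\alpha$ that
contains $0,\alpha^{1},\ldots,\alpha^{r}$, the equations force all the
corresponding $h_{\alpha}$ to vanish. A square subsystem is then
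nonsingular at $x_{0}$, and Cramer's rule applied to (\ref{eq:linsys})
gives $X_{0,i}\in\mathcal{K}$ for all $i$. Hence, $X\in\mathcal{K}$.
\end{proof}

\section{\label{sec:formal}Formal Perturbations}

Fix an initial state $w^{0}$ at which $d\neq0$, a parameter
$\bar\vartheta$, and a continuous input $\bar u$ for which the
trajectory $\bar w$ from $w^{0}$ exists on $[0,\bar T]$. In this
section, the effect of changing $\vartheta$ is compared with the effects
of changing the input. Since these effects can vanish to infinite order
along $\bar w$, they are compared on a logarithmic scale.

\subsection{An ultrametric norm}

Fix a nonprincipal ultrafilter on the positive integers. Limits in the
index $\nu$, and the phrase ``almost all $\nu$'', refer to this
ultrafilter. Let $\rho\in(0,1)$ be a constant, to be selected last. For
a bounded real sequence $c$, and for a formal power series
$h=\sum h_{\alpha}\varepsilon^{\alpha}$ in finitely many variables whose
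coefficients are such sequences, let
\[
\nm{c}=\lim_{\nu}|c_{\nu}|^{1/\nu},\qquad
\nm{h}=\max_{\alpha}\nm{h_{\alpha}}\rho^{|\alpha|}\leq1.
\]
With $\partial_{i}=\partial/\partial\varepsilon_{i}$,
\begin{equation}
\nm{h+h'}\leq\max\{\nm{h},\nm{h'}\},\qquad\nm{hh'}=\nm{h}\nm{h'},\qquad
\nm{\partial_{i}h}\leq\rho^{-1}\nm{h}.\label{eq:norm}
\end{equation}
The equality is the Gauss lemma; it follows by considering the
lexicographically first monomials that attain the two maxima. Setting
variables to zero, real linear substitutions, and formal integration do
not increase the norm. The series modulo those of norm zero form an
integral domain. Its fraction field is denoted by $\K$, and
(\ref{eq:norm}) extends to $\K$. Vectors are given the maximum norm.
Nonzero real constants have norm one, and for $0<\delta\leq1$, the
sequence $[\delta]=(\delta^{\nu})_{\nu}$ has norm $\delta$.

\subsection{Chains}

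An \emph{instant} is a sequence $s=(s_{\nu})$ in $[0,\bar T]$, and
$s\leq s'$ means that $s_{\nu}\leq s'_{\nu}$ for almost all $\nu$. A
\emph{chain ending at $s$} is a list
$(s^{1},Z_{1}),\ldots,(s^{m},Z_{m})$ with
$s^{1}\leq\cdots\leq s^{m}\leq s$ and
$Z_{i}\in\{V,Y_{1},\ldots,Y_{n}\}$. Exceptional indices $\nu$ do not
affect norms, so the inequalities can be assumed for every $\nu$.

For each $\nu$, start at $w^{0}$ and run the system with input $\bar u$
and parameter $\vartheta=\bar\vartheta+\varepsilon_{0}$ until time
$s_{\nu}$. At each time $s^{i}_{\nu}$, interrupt the run and follow
$Z_{i}$, with $u$ frozen at $\bar u(s^{i}_{\nu})$, for a duration
$\varepsilon_{i}$. The Taylor coefficients of the endpoint at
$\varepsilon=0$ are continuous functions of the times, and hence, are
bounded in $\nu$. They define the \emph{state} $w\in\K^{D}$ of the
chain. Smooth functions of $w$ and of $u=\bar u(s)$ are defined in the
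same way. They have norm at most one and obey the chain rule.

A chain is \emph{refined} by adding entries. Setting the new variables
to zero recovers the original chain, and any two chains ending at $s$
have a common refinement. A \emph{cut} splits a chain into an initial
chain, ending at some $s'\leq s$ with state $w'$, and a remainder. The
Jacobian $M=\partial w/\partial w'$ of the remainder and its inverse
have entries of norm at most one. Two constructions are used repeatedly.

\emph{Insertion of a bracket.} Given
$V_{I}=[Z_{1},[Z_{2},\ldots,Z_{l}]]$, insert at a cut the fields
$Z_{1},\ldots,Z_{l-1},Z_{l},Z_{l-1},\ldots,Z_{1}$. Differentiate the
state with respect to the middle duration, and then give the new
durations the values
$\eta_{1},\ldots,\eta_{l-1},0,-\eta_{l-1},\ldots,-\eta_{1}$. With these
values the inserted flows cancel, so all the old columns $\partial_{i}w$
are unchanged. The coefficient of $\eta_{1}\cdots\eta_{l-1}$ in the new
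column is $\pm MV_{I}(w')$.

\emph{Avoidance of the zeros of $d$.} There is a constant $C_{0}$,
independent of $\rho$ and $s$, such that every chain has a refinement
with
\begin{equation}
\nm{d(w)}\geq\rho^{C_{0}}.\label{eq:d}
\end{equation}
Indeed, the $x$-components of $Y_{i}$ and $[Y_{i},V]$ span $\R^{2n}$,
and $d$ is nowhere flat. Thus, at each point of $\bar w$, some iterated
derivative $Z_{1}\cdots Z_{l}d$ is nonzero. By compactness, there are
finitely many such derivatives whose largest absolute value is bounded
away from zero along $\bar w$. One of them is the largest at $s_{\nu}$
for almost all $\nu$. Appending its fields at $s$ gives $d(w)$ a
coefficient of norm one in degree $l$.

\subsection{The information function}

For a chain and $0\leq k\leq D$, let $m_{k}$ be the largest norm of a
$k\times k$ minor of $[\partial_{1}w\ \cdots\ \partial_{m}w]$, with
$m_{0}=1$ and $m_{k}=0$ for $k>m$. Define $m_{k}^{+}$ in the same way,
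with the column $\partial_{0}w$ added. These numbers do not decrease
under refinement. Let $m_{k}(s)$ and $m_{k}^{+}(s)$ be their suprema
over the chains ending at $s$. For $a\geq0$, let
\[
\Vol(s,a)=\max_{k}m_{k}(s)e^{-(D-k)a},\qquad
\Vol^{+}(s,a)=\max_{k}m_{k}^{+}(s)e^{-(D-k)a},\qquad
J(s,a)=\log\frac{\Vol^{+}(s,a)}{\Vol(s,a)}.
\]
Equivalently, $\Vol(s,a)$ is the supremum of the norms of determinants
with columns among the $\partial_{i}w$, $i\geq1$, and the scaled unit
vectors $[e^{-a}]\mathbf{e}_{j}$. Informally, $J(s,a)$ measures what the
state reveals about $\vartheta$ when it is read with precision $e^{-a}$.

\begin{lem}\label{lem:J}
The function $J$ has the following properties.
\begin{enumerate}
\item[(i)] $0\leq J(s,a)\leq a$.
\item[(ii)] If $J(s,a)<\gamma$, then for every sufficiently refined
chain ending at $s$, there are $c_{i}\in\K$ with
$\nm{c_{i}}\leq e^{\gamma}$ and
$\nm{\partial_{0}w-\sum_{i\geq1}c_{i}\partial_{i}w}\leq e^{\gamma-a}$.
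\item[(iii)] There are
$0=a_{0}(s)\leq a_{1}(s)\leq\cdots\leq a_{D+1}(s)=\infty$, nonincreasing
in $s$, such that between $a_{k}(s)$ and $a_{k+1}(s)$, the function
$J(s,\cdot)$ is convex and piecewise affine with integer slopes.
\item[(iv)] If $J(0,a)<c<J(s,a)$, then there is $s^{*}\leq s$ with
$J(s^{*},a)=c$ and $J(s',a)\leq c$ for all $s'\leq s^{*}$.
\item[(v)] $J(0,a)\leq C_{1}\log(1/\rho)$, where $C_{1}$ is independent
of $\rho$ and $a$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), expand $\partial_{0}w$ in the unit vectors. For (ii), take a
chain with a determinant, as in the definition of $\Vol$, of norm at
least $e^{-\gamma}\Vol^{+}(s,a)$, and expand $\partial_{0}w$ in its
columns by Cramer's rule.

(iii) Gaussian elimination with pivots of maximal norm gives, for each
chain, numbers $1\geq\varsigma_{1}\geq\cdots\geq\varsigma_{D}\geq0$ with
$m_{k}=\varsigma_{1}\cdots\varsigma_{k}$. The number $\varsigma_{k}$ is
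the distance from the matrix to the matrices of rank less than $k$.
Hence, it is unchanged by multiplication by $M$, and does not decrease
when columns are added. In particular, it is at least as large for a
chain as for any of its initial chains. Since all the $m_{k}$ converge
under refinement, $\varsigma_{k}$ converges to a limit $e^{-a_{k}(s)}$,
and this limit is nondecreasing in $s$. Thus,
$\log\Vol(s,a)=-\sum_{k=1}^{D}\min\{a_{k}(s),a\}$, which is affine with
integer slope on each of the stated intervals. By definition,
$\log\Vol^{+}(s,\cdot)$ is a maximum of affine functions with integer
slopes.

(iv) Both volumes are at least $e^{-Da}$, so only monomials with
$\rho^{|\alpha|}\geq e^{-Da}$ contribute to them. A coefficient of a
minor involves only those entries of the chain that occur in the
monomial or index a column. Hence, finitely many patterns of fields,
minors, and monomials suffice. For each pattern $\pi$, the coefficient
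is a continuous function of the ordered times, and its largest absolute
value $h_{\pi}(t)$ over the configurations ending at $t$ is continuous
in $t$. Each volume therefore has the form
$\lim_{\nu}\max_{\pi}c_{\pi}h_{\pi}(s_{\nu})^{1/\nu}$ with constants
$c_{\pi}>0$, and the maximum is at least $e^{-Da}$. It follows that
$J(s,a)=\lim_{\nu}J_{\nu}(s_{\nu})$ for continuous functions $J_{\nu}$.
Let $s^{*}_{\nu}$ be the first time at which $J_{\nu}$ equals $c$.

(v) Let $L$ be the span of the free brackets at $w^{0}$, with
$u=\bar u(0)$, and let $k=\dim L$. For a chain ending at $0$, pull the
columns $\partial_{i}w$, $i\geq0$, back to $w^{0}$. The Taylor
coefficients of the results are combinations of brackets of $V$,
$Y_{j}$, and $S$ at $w^{0}$, so they lie in $L$. Hence,
$\Vol^{+}(0,a)\leq e^{-(D-k)a}$. Now take $k$ free brackets that are
independent at $w^{0}$. Since $d\neq0$ there, the corresponding fields
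(\ref{eq:lead}) have a $k\times k$ minor at $w^{0}$ that is a nonzero
polynomial in $\vartheta$. By multilinearity, so do some $k$ system
brackets. Inserting these brackets at time $0$ gives a fixed chain with
a $k\times k$ minor that has a nonzero real Taylor coefficient, of
degree $C_{1}$, say. Thus, $\Vol(0,a)\geq\rho^{C_{1}}e^{-(D-k)a}$.
\end{proof}

\section{\label{sec:analysis}Identifiability Analysis}

The analysis is carried out in three steps.

\emph{Step 1:} If the parameter can be varied while the state moves by
at most $\delta$, then the vector fields can be replaced by their
linearizations with an error $\delta^{2}$. The linearizations are
polynomial in the parameter, so Lemma \ref{lem:lead} applies to them. As
a result, if little is revealed at precision $\delta$ up to some
instant, then little is revealed at precision $\delta^{2}$.

\emph{Step 2:} Each use of Step 1 incurs a loss. Lemma \ref{lem:J}(iii)
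is used to show that only $D+1$ uses are needed. This step relies on
finite dimensionality.

\emph{Step 3:} An exact formula for the parameter would reveal it at
every precision, so no such formula exists. The rank theorem converts
this fact into ambiguity, one mode of the estimator at a time.

\begin{lem}\label{lem:key}
For each $\gamma>0$ there is a constant $C$, independent of $\rho$, with
the following property. Let $w$ be the state of a chain, and let $\K$ be
the field of any chain that begins with it. Let $\kappa>1$,
$e^{-1}\leq\delta\leq1$, and $\nm{d(w)}\geq\kappa^{-1}$. Suppose that
$\mathcal{D}=\partial_{0}-\sum_{i\geq1}c_{i}\partial_{i}$,
$c_{i}\in\K$, satisfies $\nm{\mathcal{D}w}\leq\kappa\delta$ and
$\nm{\mathcal{D}h}\leq\kappa\nm{h}$ for all $h\in\K$. Then, for every
row $\lambda\in\K^{D}$,
\begin{equation}
\nm{\lambda S(w)}\leq e^{\gamma}\kappa^{C}
\max\Bigl\{\delta^{2}\nm{\lambda},\ \max_{|I|\leq C}
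\nm{\lambda V_{I}(w)}\Bigr\}.\label{eq:key}
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal{B}$ be the ring of series $\sum h_{j}\xi^{j}$,
$h_{j}\in\K$, such that $\nm{h_{j}}\kappa^{-2j}\to0$, with the
multiplicative norm $\max_{j}\nm{h_{j}}\kappa^{-2j}$. The map
$\mathcal{T}h=\sum_{j}\xi^{j}\mathcal{D}^{j}h/j!$ is an isometric ring
homomorphism from $\K$ to $\mathcal{B}$. It satisfies
$\mathcal{T}\vartheta=\vartheta+\xi$ and $\mathcal{T}w=w+\Delta$, where
$\nm{\Delta}\leq\delta$.

For a smooth field $Z$, let $\jet Z=(Z(w),\nabla Z(w))\in\K^{D'}$, where
$D'=D+D^{2}$. Define the row $\Lambda\in\mathcal{B}^{D'}$ by
$\Lambda\jet Z=(\mathcal{T}\lambda)(Z(w)+\nabla Z(w)\Delta)$, so that
$\nm{\Lambda}\leq\nm{\lambda}$. By the chain rule, for $j\geq1$, each
term of $\mathcal{D}^{j}(Z(w))-\nabla Z(w)\mathcal{D}^{j}w$ contains at
least two factors of the form $\mathcal{D}^{i}w$, and hence, has norm at
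most $\kappa^{j}\delta^{2}$. Therefore, for every smooth field
$Z^{\vartheta}$ that depends polynomially on the parameter,
\begin{equation}
\nm{\mathcal{T}(\lambda Z^{\vartheta}(w))
-\Lambda\jet Z^{\vartheta+\xi}}\leq\delta^{2}\nm{\lambda}.
\label{eq:taylor}
\end{equation}

Let $\phi$ range over the constant $1$ and the $D$ coordinate functions.
By the Leibniz rule, for any smooth function $c$, the vector $\jet(cZ)$
is a combination of the vectors $\jet(\phi Z)$ with coefficients of norm
at most one. Likewise, each $\jet(\phi Z)$ is a combination of the
vectors $\jet(\phi'd^{N}Z)$ with coefficients of norm at most
$\kappa^{N+1}$.

Define the \emph{size} of a finite family of $D'$-vectors as the largest
norm of a determinant formed from them and the vectors
$[\delta^{2}]\mathbf{e}_{j}$. Let $Q_{l}$ be the size of the family
$\jet(\phi W)$, where $W$ ranges over the free brackets of length at
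most $l$. Then $e^{-2D'}\leq Q_{l}\leq Q_{l+1}\leq1$. Let $l_{0}=1$, and
select $l_{k+1}\geq l_{k}$ so that the fields (\ref{eq:lead}) for the
free brackets of length at most $l_{k}$ involve only system brackets of
length at most $l_{k+1}$. For some $k\leq2D'/\gamma$,
\[
Q_{l_{k+1}}\leq e^{\gamma}Q_{l_{k}}.
\]
Only finitely many fields (\ref{eq:lead}) can be involved, so the
constants $C$ below, which can grow from line to line, depend only on
$\gamma$ and the vector fields.

The family $\jet(\phi d^{N}W)$, with $W$ of length at most $l_{k}$, has
size at least $\kappa^{-C}Q_{l_{k}}$. Take a determinant that attains
this size, and replace each $d^{N}W$ by the field (\ref{eq:lead}),
evaluated at the parameter $\vartheta+\xi$. The result is a polynomial
in $\xi$, of degree at most $C$, whose top coefficient is the original
determinant. Its norm is thus at least $\kappa^{-C}Q_{l_{k}}$. By
multilinearity, the same lower bound holds for some determinant with
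columns among
\[
\jet(\phi V_{I}^{\vartheta+\xi}),\quad|I|\leq l_{k+1},\qquad
\text{and}\qquad[\delta^{2}]\mathbf{e}_{j}.
\]
If one of its columns is replaced by $\jet S$, the norm is at most
$Q_{l_{k+1}}$, since $S$ and the coefficients of $V_{I}$ are smooth
combinations of free brackets of length at most $l_{k+1}$. By Cramer's
rule in the fraction field of $\mathcal{B}$, the vector $\jet S$ is a
combination of these columns with coefficients of norm at most
$e^{\gamma}\kappa^{C}$. Applying $\Lambda$, and using (\ref{eq:taylor})
for $S$ and for $\phi V_{I}$, yields (\ref{eq:key}).
\end{proof}

\begin{lem}\label{lem:double}
For each $\gamma>0$ there is $\gamma'=\gamma'(\gamma)>0$ such that the
following holds whenever $\log(1/\rho)\leq\gamma'$ and $0\leq a\leq1$.
If $J(s',a/2)\leq\gamma'$ for all $s'\leq s$, then $J(s,a)\leq\gamma$.
\end{lem}
\begin{proof}
Let $\delta=e^{-a/2}$. Consider a chain ending at $s$, and let $\Omega$
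consist of $D-1$ columns among the $\partial_{i}w$, $i\geq1$, and the
$[\delta^{2}]\mathbf{e}_{j}$. It suffices to show that
$\nm{\det[\partial_{0}w\ \ \Omega]}\leq e^{\gamma}\Vol(s,a)$. For a cut,
define the row $\lambda$ by $\lambda Z=\det[MZ\ \ \Omega]$.

By variation of constants, $\det[\partial_{0}w\ \ \Omega]$ is a finite
sum of integrals of $\lambda S(w')$, in which the cut moves along an arc
driven by $\bar u$ or along an inserted flow of $V$. In the first case,
each Taylor coefficient is bounded, for each $\nu$, by $\bar T$ times
the largest absolute value of the corresponding coefficient of the
integrand, and the maximizing times form an instant. In the second case,
split the inserted flow into two, with durations $\varepsilon'$ and
$\varepsilon''$, and cut between them. The integral is obtained by
substituting $\varepsilon''=\varepsilon_{i}-\varepsilon'$ and
integrating from $0$ to $\varepsilon_{i}$, which does not increase the
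norm. Hence, it suffices to prove
$\nm{\lambda S(w')}\leq e^{\gamma}\Vol(s,a)$ for all chains ending at
$s$, all $\Omega$, and all cuts.

Refinement of the initial chain does not decrease $\nm{\lambda S(w')}$.
Thus, the initial chain can be assumed to satisfy (\ref{eq:d}) and the
conclusion of Lemma \ref{lem:J}(ii), with $2\gamma'$ and $a/2$ in place
of $\gamma$ and $a$. Lemma \ref{lem:key} then applies to $w'$, with
$\kappa=e^{(C_{0}+3)\gamma'}$ and with $\gamma/2$ in place of $\gamma$.
Since the entries of $M$ have norm at most one,
$\delta^{2}\nm{\lambda}\leq\Vol(s,a)$. Insertion of $V_{I}$ at the cut
exhibits $\pm\lambda V_{I}(w')$ as a coefficient of degree $|I|-1$ in a
determinant of norm at most $\Vol(s,a)$, so
$\nm{\lambda V_{I}(w')}\leq\rho^{-|I|}\Vol(s,a)$. Therefore,
\[
\nm{\lambda S(w')}\leq e^{\gamma/2+C(C_{0}+4)\gamma'}\Vol(s,a),
\]
and it remains to select $\gamma'\leq\gamma/(2C(C_{0}+4))$.
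\end{proof}

\begin{prop}\label{prop}
Let $\bar u$ be extended continuously beyond $\bar T$, and let $\Xi$ be
a smooth function near $(\bar w(\bar T),\bar\vartheta)$. Suppose that
$\Xi(w(t),\vartheta)=0$ along the trajectory from $w^{0}$ whenever
$(t,\vartheta)$ is close to $(\bar T,\bar\vartheta)$ and the input is
piecewise continuous and uniformly close to $\bar u$. Then
$\partial_{\vartheta}\Xi(\bar w(\bar T),\bar\vartheta)=0$.
\end{prop}
\begin{proof}
Let $\gamma_{D}=1/2$ and
$\gamma_{k-1}=\min\{\gamma_{k},\gamma'(\gamma_{k}/4)\}$ for
$k=D,\ldots,0$. Select $\rho$ so that
$(1+4C_{1})\log(1/\rho)\leq\gamma_{-1}$. It is claimed that, for
$k=-1,\ldots,D$ and every instant $s$,
\begin{equation}
J(s,a)\leq\gamma_{k}\qquad\text{whenever}\qquad
0\leq a\leq\min\{1,a_{k+1}(s)\}.\label{eq:claim}
\end{equation}
For $k=-1$, the claim reads $J(s,0)\leq\gamma_{-1}$, which holds by
Lemma \ref{lem:J}(i). Suppose that it holds for $k-1$ and fails for $k$
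at $(s,a)$. Then $a>\gamma_{k}$. By Lemma \ref{lem:J}(iv) and (v), there
is $s^{*}\leq s$ such that $J(s^{*},a)=\gamma_{k}/2$ and
$J(s',a)\leq\gamma_{k}/2$ for all $s'\leq s^{*}$.

Let $s'\leq s^{*}$, so that $a\leq a_{k+1}(s')$. If
$a/2\leq a_{k}(s')$, then $J(s',a/2)\leq\gamma_{k-1}$ by the induction
hypothesis. Otherwise, $J(s',\cdot)$ is convex with integer slopes on
$[a_{k}(s'),a]$. If its right slope at $a/2$ were positive, then
$J(s',a)\geq a/2>\gamma_{k}/2$, which is false. Hence, it is
nonincreasing on $[a_{k}(s'),a/2]$, and
$J(s',a/2)\leq J(s',a_{k}(s'))\leq\gamma_{k-1}$ in this case as well.
Lemma \ref{lem:double} now gives $J(s^{*},a)\leq\gamma_{k}/4$, a
contradiction. This proves (\ref{eq:claim}).

In particular, $J(\bar T,1)\leq1/2$. By Lemma \ref{lem:J}(ii), some
chain ending at $\bar T$ satisfies
\begin{equation}
\Bigl\lVert\partial_{0}w-\sum_{i\geq1}c_{i}\partial_{i}w\Bigr\rVert<1.
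\label{eq:final}
\end{equation}

Next, $\Xi(w,\vartheta)=0$ for every chain ending at $\bar T$. To see
this, fix real times $s^{1}\leq\cdots\leq s^{m}$ and insert flows of
$V$, with constant inputs $u^{i}$ close to $\bar u(s^{i})$, for small
durations $\varepsilon_{i}\geq0$. The result is a trajectory of the kind
in the hypothesis, so the Taylor series of $\Xi$ at its endpoint
vanishes. The coefficient of $\varepsilon_{1}\cdots\varepsilon_{m}$ is
linear in each inserted field, and differentiation with respect to
$u^{i}$ replaces $V$ by any of the $Y_{j}$. Since times can be repeated,
every Taylor coefficient of $\Xi$ along a chain is obtained in this way,
up to a factorial and differentiation in $\vartheta$.

Differentiation of $\Xi(w,\vartheta)=0$ gives
$\partial_{\vartheta}\Xi=-\nabla\Xi\,
(\partial_{0}w-\sum c_{i}\partial_{i}w)$, which has norm less than one
by (\ref{eq:final}). The constant term of this series is the real number
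$\partial_{\vartheta}\Xi(\bar w(\bar T),\bar\vartheta)$. Since nonzero
real numbers have norm one, it is zero.
\end{proof}

The main result is stated in the following theorem.

\begin{thm}\label{thm:main}
Let the system (\ref{eq:scalar}) satisfy Assumption \ref{ass}. For every
$T>0$, every $x_{T}$, and every smooth estimator, the ambiguous
experiments contain an open and dense subset of the domain of the
estimator.
\end{thm}
\begin{proof}
For $t_{i}\leq T$, let $\Psi_{i}$ map an experiment in the domain to
$w(t_{i})$. This map is smooth. Let $\mathcal{U}_{i}$ be the set of
experiments near which both $\Psi_{i}$ and $(\vartheta,\Psi_{i})$ have
constant rank. Since the ranks are bounded and lower semicontinuous,
$\mathcal{U}_{i}$ is open and dense in the domain. By the rank theorem,
one of two alternatives holds near each point of $\mathcal{U}_{i}$. If
the ranks are equal, then $\vartheta=\Theta(\Psi_{i})$ for a smooth
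function $\Theta$. If they differ, then there is a chart, with
$\vartheta$ as one coordinate, in which $\Psi_{i}$ does not depend on
$\vartheta$. It is shown by induction that the second alternative always
holds. For $t_{i}=T$, this proves the theorem.

The map $\Psi_{0}$ is constant. Assume the assertion for $i-1$, and
suppose that $\vartheta=\Theta(\Psi_{i})$ on a nonempty open set
$\mathcal{N}$. Select
$(\bar\vartheta,\bar p)\in\mathcal{N}\cap\mathcal{U}_{i-1}$ such that
$\bar p$ is smooth and $d(\bar x(t_{i-1}))\neq0$. The last condition is
automatic if $i=1$, and holds on an open and dense set if $i>1$. Let
$\bar w$ and $\bar u$ be the corresponding trajectory and input. By the
induction hypothesis, there is a curve $(\vartheta,p_{\vartheta})$
through $(\bar\vartheta,\bar p)$ on which $\Psi_{i-1}$ equals
$w^{0}=\bar w(t_{i-1})$.

Fix $t^{*}\in(t_{i-1},t_{i})$ and a smooth function $\chi$ that equals
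one near $t^{*}$ and zero on $[t_{i},\infty)$. Given $w=(t,z,p,q)$ near
$\bar w(t^{*})$, continue the motion for $\tau\geq t$ by
\begin{equation}
\tau\mapsto\bar p(\tau)+\chi(\tau)
\bigl(p-\bar p(t)+(\tau-t)(q-\dot{\bar p}(t))\bigr).\label{eq:cont}
\end{equation}
Run the estimator from $z$ along this motion, with the input that
produces it for the parameter $\vartheta$, and let $\psi(w,\vartheta)$
be the combined state at $t_{i}$. The function
$\Xi(w,\vartheta)=\Theta(\psi(w,\vartheta))-\vartheta$ is smooth. At
$w=\bar w(t^{*})$, the motion (\ref{eq:cont}) is $\bar p$, so
$\partial_{\vartheta}\Xi(\bar w(t^{*}),\bar\vartheta)
=-1+O(t_{i}-t^{*})$. Select $t^{*}$ so that this number is nonzero.

Let $(t,\vartheta)$ be close to $(t^{*},\bar\vartheta)$. Follow
$p_{\vartheta}$ on $[0,t_{i-1}]$, apply on $[t_{i-1},t]$ an acceleration
that is uniformly close to $\ddot{\bar p}$, and then use
(\ref{eq:cont}). If the overall acceleration is continuous, the result
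is an experiment in $\mathcal{N}$, so $\Xi(w(t),\vartheta)=0$. A
piecewise continuous acceleration that is uniformly close to
$\ddot{\bar p}$ is an $L^{1}$ limit of such accelerations, so the
identity persists for it. Hence, the identity holds for all piecewise
continuous inputs that are uniformly close to $\bar u$. Proposition
\ref{prop}, applied on $[t_{i-1},t^{*}]$, gives
$\partial_{\vartheta}\Xi(\bar w(t^{*}),\bar\vartheta)=0$, a
contradiction.
\end{proof}

Concurrent learning algorithms decide from the data which samples to
keep and when to purge. The following corollary shows that countably
many alternatives do not help, regardless of how one of them is
selected.

\begin{cor}\label{cor}
Let Assumption \ref{ass} hold. Given countably many smooth estimators,
with states $z_{j}$, and Borel functions $\Theta_{j}$, the set of
experiments for which $\Theta_{j}(z_{j}(T))=\vartheta$ for at least one
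$j$ is meagre in $\R\times\mathcal{P}$.
\end{cor}
\begin{proof}
It suffices to consider one $j$. The set is Borel. If it is not meagre,
then it is comeagre in a ball contained in one of the charts in the
proof of Theorem \ref{thm:main}. It then meets its own translate by a
small nonzero shift of the coordinate $\vartheta$. This gives two
experiments in the set with equal $z_{j}(T)$ and different parameters,
which is impossible.
\end{proof}

Suppose that $x_{T}=(p_{T},0)$, that $g(x_{T})=0$, and that the plant is
held at $x_{T}$ by the input $u=-f(x_{T})$ for $t>T$. The data after $T$
are then the same for all experiments, so the limit of the estimate, if
it exists, is a function of $z(T)$. This function is Borel if the
estimate is. By Corollary \ref{cor}, such an estimate converges to the
true parameter only for a meagre set of experiments, no matter how long
or how exciting the maneuver is.

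\section{\label{sec:iff}Characterization of Exact Convergence}

A trajectory of (\ref{eq:plant}) is called \emph{finitely exciting} if
its state is bounded, its input is bounded and piecewise continuous, and
$\int_{0}^{T}\sigma(x)\sigma(x)^{T}\dd t$ is positive definite for some
$T$.

\begin{thm}\label{thm:iff}
In (\ref{eq:plant}), let $f^{o}$ be affine in $q$. Let the components of
$\sigma$ be analytic, linearly independent, zero at $x=0$, and of at
most polynomial growth in $q$ for each $p$. For any $\bar\theta>0$, the
following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a smooth estimator whose estimate converges to
$\theta$ along every finitely exciting trajectory, for every $\theta$
with Euclidean norm less than $\bar\theta$.
\item[(ii)] The function $\sigma$ is affine in $q$.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that (i) holds and that a component $\sigma_{j}$ is not affine
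in $q$. There are a unit vector $\mathbf{e}$ and a state $x_{0}$ with
$(\mathbf{e}\cdot\partial_{q})^{2}\sigma_{j}(x_{0})\neq0$. Restrict
$\theta$ to the line on which
$\theta^{T}\sigma=\vartheta\sigma_{j}\mathbf{e}$. Assumption \ref{ass}
holds with $E=\R\mathbf{e}$, $f=f^{o}$, and $g=\sigma_{j}\mathbf{e}$,
where (c) follows from polynomial growth. Let $x_{T}=0$. By linear
independence, the values of $\sigma$ at some finite set of states span
its target space, and a motion in $\mathcal{P}$ can pass through these
states. Hence, the exciting experiments with $|\vartheta|<\bar\theta$
form a nonempty open set. Extend each of them by holding the plant at
the origin, using the input $-B(0)^{-1}f^{o}(0)$, which does not depend
on $\theta$. By (i), these experiments lie in the domain of the
estimator. By Theorem \ref{thm:main}, two of them have different
parameters and the same $z(T)$. Their estimates coincide for all $t>T$,
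which contradicts (i).

The converse uses a standard integral regression (cf.\
\cite{FS,PKD,K17}). Multiplying the equation for $\dot q$ by
$(t-\tau)\tau^{2}$ and integrating by parts gives
$P(t)=\theta^{T}G(t)$, where
\[
G(t)=\int_{0}^{t}(t-\tau)\tau^{2}\sigma\dd\tau,\qquad
P(t)=t^{2}p(t)+\int_{0}^{t}
\bigl((2t-6\tau)p-(t-\tau)\tau^{2}(f^{o}+Bu)\bigr)\dd\tau.
\]
If (ii) holds, the integrands are affine in $\dot y$. Hence, $G$, $P$,
$\mathcal{G}=\int_{0}^{t}GG^{T}\dd\tau$, and
$\int_{0}^{t}GP^{T}\dd\tau$ are generated by a cascade of integrators of
the form (\ref{eq:est}). Since $\ddot G=t^{2}\sigma$, the matrix
$\mathcal{G}(t)$ is positive definite as soon as
$\int_{0}^{t}\sigma\sigma^{T}\dd\tau$ is. From then on, the estimate
$\mathcal{G}^{-1}\int_{0}^{t}GP^{T}\dd\tau$ equals $\theta$.
\end{proof}

\section{\label{sec:examples}Examples}

\emph{Manipulator with friction.} Consider an arm of the kind simulated
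in \cite{K17},
\[
M(p)\dot q+V_{m}(p,q)q+F_{d}q+\vartheta F_{s}\tanh(q)=u,
\]
where $M$ is an analytic inertia matrix, $\tanh$ acts componentwise,
$F_{s}$ is diagonal and invertible, and everything except $\vartheta$ is
known. A nonzero combination of the components of
$g=-M^{-1}F_{s}\tanh(q)$ has complex poles in $q$, whereas the functions
in (c) are entire. Hence, Assumption \ref{ass} holds with $E=\R^{n}$ at
every $x_{0}$. Moreover, $g$ vanishes whenever the arm is at rest.

The algorithm of \cite{K17} is covered by Corollary \ref{cor} when data
are recorded and purged at the ticks of a fixed clock. Its velocity
observer and update laws are smooth. Its history stack entries are
differences of samples of $y$ and of running double integrals, and these
samples can be stored by resets. Each sequence of recording and purging
decisions up to time $T$ thus defines one smooth estimator, and the
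later decisions depend only on the stored samples, the observer state,
and the later data. For a generic maneuver that ends at rest, the
parameter error of that algorithm therefore does not converge to zero.
The same holds for any other smooth observer, any integration windows,
and any clocked purging rule.

\emph{Polynomial drag.} Assumption \ref{ass} holds for
$\ddot p=u+f(p,\dot p)+\vartheta\dot p^{k}$, with $p\in\R$, for every
smooth $f$ and every integer $k\geq2$. For $f=0$, Theorem \ref{thm:iff}
shows that exact convergence is possible if $k=1$ and impossible if
$k\geq2$.

\emph{Role of the assumptions.} Condition (b) cannot be omitted. If
$\ddot p_{1}=u_{1}+\vartheta\dot p_{1}^{2}$ and
$\ddot p_{2}=u_{2}+\dot p_{1}^{2}$, then
$\ddot p_{1}-u_{1}=\vartheta(\ddot p_{2}-u_{2})$, and an integral
regression determines $\vartheta$. The exponentials in (c) are also
genuine exceptions. If $\ddot p=u+\vartheta e^{\dot p}$, then the
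estimator $\dot z_{1}=u$, $\dot z_{2}=e^{z_{1}}$, $z(0)=0$, satisfies
$\vartheta z_{2}(T)=e^{-q(0)}-e^{z_{1}(T)-q(T)}$, so no experiment is
ambiguous.

\section{\label{sec:conclusion}Conclusion}

This paper shows that, under Assumption \ref{ass}, the residual
parameter error in output-feedback concurrent learning is shared by all
smooth finite-dimensional estimators with clocked resets. Exact
convergence under finite excitation requires a step outside this class,
such as a nonsmooth differentiator or storage of the whole trajectory.
The result concerns exactness. It does not prevent the error from being
made small, and it does not prevent convergence under persistent
excitation.

The proof uses derivatives of arbitrarily high order, and the least
differentiability for which the obstruction persists is not determined
here. Switching at state-dependent times, delay equations, and systems
in which only the known part of the model is nonlinear in the velocity
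are also left for future research.

\end{document}
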